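# A SHARP DISTRIBUTION-FREE SAMPLE SIZE FOR SIMULTANEOUS BLIND EXTRACTION WITH CUMULANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruces, Cichocki and Amari proved that a sum of convex indices over $E$ decorrelated outputs is maximized by the $E$ leading sources out of $N$, when the statistics are known exactly. This paper determines how many samples $T$ their criterion needs for cumulant indices of even highest order $r\ge4$, under conditions on the exponents that admit the absolute kurtosis and the squared skewness–kurtosis indices. The mixture is noiseless and invertible. The sources are independent, each i.i.d. or exchangeable in time, and no moment is assumed.

Suppose that $E$ sources have sample index bounded away from zero and that $T\ge C(EN)^{r/2}$. Then, with prescribed probability, every global maximum extracts $E$ distinct sources of nearly leading index, with total squared error $O(EN/T^{2/r})$. If the $E$ leading indices are separated from the rest, the maximum is unique up to order and signs. For $N\ge2$, a matching worst-case lower bound shows that this rate is exact for the criterion, jointly in $E$, $N$ and $T$.

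## 1. INTRODUCTION

Blind Source Extraction (BSE) seeks a few independent signals inside a linear mixture of many. Building on Huber [2] and Comon [3], Cruces, Cichocki and Amari [1] gave a criterion that extracts any prescribed number of them at once. Their Theorem 1 concerns exact statistics and, for the cumulant indices, needs finite moments. In practice the cumulants and the decorrelation constraint are both computed from one finite record, which may be high-dimensional and impulsive.

The sample criterion has mostly been studied under moment conditions. Virta, Nordhausen and Oja [4] found its limiting behavior in fixed dimension, using eighth moments for the kurtosis. The closest work in growing dimension is that of Auddy and Yuan [5]. With bounded moments of order $8+\epsilon$, they show that maximizing the sample kurtosis of one output is consistent for $T\gg N^2$ and inconsistent for $T\ll N^2$. They also construct robust estimators with squared error $N/T$ per output. The Wasserstein contrast of [6] is analyzed with moments of order above four.

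For heavy tails, Chen and Bickel [7] studied prewhitening for a characteristic function method, and Sahmoudi et al. [8] used normalized cumulants. Anderson et al. [9, 10] gave algorithms that need only moments of order $1+\epsilon$, or none if the mixture is orthogonal. They also observed that moment methods often work when the moments do not exist.

In this paper we obtain the exact worst-case order of the error of the unmodified cumulant criterion of [1], for the indices specified in Section 3. The bound is non-asymptotic, uniform over source laws, and free of logarithmic factors. It needs a lower bound on the $E$-th sample index, but no gap after it. For $E=1$ and the kurtosis, it reaches the sample size $N^2$ of [5] with no moment condition. To our knowledge, no matching bounds in $E$, $N$ and $T$ were known in this setting.

Section 2 fixes the model. Section 3 states and proves the extraction theorem, using a probabilistic estimate established in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

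## 2. SIGNAL MODEL AND NOTATION

Let $S_1,\dots,S_N$ be independent random records of length $T\ge2$. Each is exchangeable in time, as happens with i.i.d. samples. We observe $x(t)=AS(t)$, where $A$ is invertible.

For a sequence $y$, let $\langle y\rangle=T^{-1}\sum_ty(t)$, and let $\kappa_k(y)$ be the $k$-th cumulant of its empirical distribution. If $S_j$ is not constant, $s_j$ is its normalized version, with $\langle s_j\rangle=0$ and $\langle s_j^2\rangle=1$. We put $R_{jl}=\langle s_js_l\rangle$.

The $E\le N$ outputs $y=U(x-\langle x\rangle)$ are constrained by $\langle y_iy_l\rangle=\delta_{il}$. They therefore range over the orthonormal $E$-tuples in the span of the $s_j$. Their error is
$$\operatorname{Err}(y)=\min\sum_{i=1}^E\big\langle(y_i\mp s_{j(i)})^2\big\rangle,$$
minimized over the signs and over distinct indices $j(i)$.

Given their unordered values, the records are independent uniform permutations of fixed sequences. Under this conditioning $\mathbb E\,s_l(t)s_l(t')=-1/(T-1)$ for $t\ne t'$, so for any function $f$,
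$$\mathbb E\langle f(s_j)s_l\rangle^2\le\langle f(s_j)^2\rangle/(T-1),\qquad j\ne l.\tag{1}$$

The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the unnormalized $\ell_p$ norm. In the proofs, $c$, $C$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the index and on the parameter $\gamma$ below. Throughout,
$$b=T^{1/r},\qquad \eta=\sqrt N/b .$$

## 3. CRITERIA FOR THE EXTRACTION FROM A FINITE RECORD

The criterion of [1] is
$$\text{maximize }\sum_{i=1}^E\psi(y_i)\quad\text{subject to}\quad\langle y_iy_l\rangle=\delta_{il}.\tag{2}$$
We use the cumulant index
$$\psi(y)=\sum_{k=3}^rw_k|\kappa_k(y)|^{\alpha_k},\qquad w_k\ge0,\quad w_r>0,\quad r\ge4\text{ even}.$$
Sums over $k$ include only terms with $w_k>0$. Put $\beta_k=k\alpha_k$ and $\beta=\beta_r$. The index is *admissible* in either of two cases.

**Single cumulant:** only $w_r$ is nonzero, and $\alpha_r\ge1$.

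**Several cumulants:** every term has $\alpha_k\ge2$ and $\beta_k\le\beta$.

For a normalized record $s$, the number $m(s)=\langle s^r\rangle^{1/r}$ satisfies
$$1\le m(s)\le T^{1/2-1/r},\qquad \psi(s)\lesssim m(s)^\beta\lesssim1+\psi(s).\tag{3}$$
Indeed, $|\kappa_k(s)|\lesssim m(s)^k$. Also, Hölder's inequality gives $\langle|s|^a\rangle\le\langle s^r\rangle^{(a-2)/(r-2)}$ for $2\le a\le r$, whence $\kappa_r(s)=\langle s^r\rangle+O(\langle s^r\rangle^{(r-4)/(r-2)})$.

We label the sources so that $\psi_j=\psi(s_j)$ is nonincreasing, and set $\psi_{N+1}=0$.

The proof in [1] majorizes $\psi(\sum g_jS_j)$ by the diagonal form $\sum g_j^2\psi(S_j)$ and then compares eigenvalues. For a finite record this majorization is only approximate. Its error at the scale of $\psi_1$ can far exceed $\psi_E$, because $\psi_1/\psi_E$ can be a power of $T$. We therefore construct a non-diagonal majorant, which is a Lagrangian certificate. All errors are measured after a diagonal scaling, as in the perturbation theory of graded matrices [11].

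**Theorem 1.** *Fix an admissible index, $0<\gamma\le1/2$ and $0<\delta<1$. There is a constant $C$, depending only on these, such that the following holds for all $1\le E\le N$, all $T\ge C(EN)^{r/2}$ and all sources as in Section 2. Outside an event of probability at most $\delta$, if no record is constant and $\psi_E\ge\gamma$, then:*

*(a) For every global maximum of (2) there are signs and distinct indices $j(i)$ with*
$$\sum_{i=1}^E\big\langle(y_i\mp s_{j(i)})^2\big\rangle\le C\frac{EN}{T^{2/r}},\qquad \psi_{j(i)}\ge\Big(1-C\frac{\sqrt{EN}}{T^{1/r}}\Big)\psi_E .$$

*(b) If also $\psi_{E+1}\le(1-\gamma)\psi_E$, the extracted sources are $s_1,\dots,s_E$, and the global maximum is unique up to order and signs.*

**Proof:** Condition on the unordered values, and assume the stated hypotheses on them.

*Step 1: scaling.* By (3), we can choose a constant $C_0$ so that
$$d_j=C_0\max(\psi_j,\psi_E)^{1/\beta}\ge m(s_j).$$
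The $d_j$ are nonincreasing, are equal for $j\ge E$, and satisfy $1\le d_j\lesssim T^{1/2-1/r}$. Put $D=\operatorname{diag}(d_j)$, $z_j=s_j/d_j$, and
$$f_k(u)=\kappa_k\Big(\sum_ju_jz_j\Big)=\sum_j\sigma_{jk}u_j^k+\Delta_k(u),\qquad\sigma_{jk}=\kappa_k(z_j)=O(1).$$
The form $\Delta_k$ has degree $k$ and vanishes on the coordinate axes.

Define the submultiplicative norm $\|B\|_D=\|DBD^{-1}\|$. If $B$ is symmetric or skew-symmetric, then $\|B\|\le\|B\|_D$. Treating the first $E$ rows separately, (1) gives
$$\mathbb E\|R-I\|_D^2\lesssim(ENd_1^2+N^2)/T\lesssim E\eta^2.\tag{4}$$
By (4), Theorem 2 below and Markov's inequality, with probability at least $1-\delta$,
$$\max_k\sup_{\|u\|\le1}|\Delta_k(u)|\le\varepsilon:=K\eta,\qquad\|R-I\|_D\le\rho:=\sqrt E\,\varepsilon,\tag{5}$$
where $K$ may also depend on $\delta$. The condition on $T$ makes $\rho$ as small as required. The rest of the proof is deterministic. By polarization, a bound on a form also bounds its derivatives on bounded sets, up to a constant.

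*Step 2: gradients near the sources.* Call $j$ *relevant* if $\psi_j\ge\psi_E/2$. In that case $\psi_j\asymp d_j^\beta$, and $h_k=|\cdot|^{\alpha_k}$ has a Lipschitz derivative on a neighborhood of $\sigma_{jk}$ of fixed size. This holds because either $\alpha_k\ge2$, or there is a single cumulant and $|\sigma_{jr}|\gtrsim1$.

For a matrix $Q$, put $P=DQD^{-1}=I+X$ and
$$\psi_Q(g)=\psi\Big(\sum_j(Qg)_js_j\Big)=\sum_kw_kh_k\big(f_k(PDg)\big).$$
Assume that $\|X\|$ is small. For relevant $i$ and $l\ne i$, homogeneity gives
$$\Gamma_{il}(Q):=\frac{\partial_l\psi_Q(e_i)}{d_i^{\beta-1}d_l}=\sum_kw_kd_i^{\beta_k-\beta}\,h_k'\big(f_k(Pe_i)\big)\,\big(P^{\mathsf T}\nabla f_k(Pe_i)\big)_l .$$
Here $f_k(Pe_i)=\sigma_{ik}+O(\|Xe_i\|)$ and, since $k\ge3$,
$$\nabla f_k(Pe_i)=k\sigma_{ik}P_{ii}^{k-1}e_i+\nabla\Delta_k(e_i)+O\big(\|Xe_i\|^2+\varepsilon\|Xe_i\|\big).$$
Put $\omega_i=\varepsilon+\|Xe_i\|+\|X^{\mathsf T}e_i\|$. As vectors indexed by $l\ne i$, we obtain
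$$\Gamma_{i\cdot}(Q)=\Gamma_{i\cdot}(I)+a_iX_{i\cdot}+O(\|X\|\omega_i),\qquad\|\Gamma_{i\cdot}(I)\|\lesssim\varepsilon,\tag{6}$$
where $a_i=d_i^{-\beta}\sum_k\beta_kw_k|\kappa_k(s_i)|^{\alpha_k}\asymp1$. In particular $\|\Gamma_{i\cdot}(Q)\|\lesssim\omega_i$. Over any set of at most $E$ indices,
$$\sum\omega_i^2\lesssim\rho^2+\|X\|^2.\tag{7}$$

*Step 3: a stationary basis.* Consider the initial segment, possibly empty,
$$H=\{j\le E:(1-\gamma)\psi_j\ge\psi_{E+1}\}.$$
For $j\notin H$ we have $d_j^\beta\asymp\psi_E$. We seek $Q$ with $Q^{\mathsf T}RQ=I$ such that, for $i\in H$ and $l\ne i$,
$$\partial_l\psi_Q(e_i)=\begin{cases}\partial_i\psi_Q(e_l),&l\in H,\\0,&l\notin H.\end{cases}\tag{8}$$

Take unknowns $x_{il}$ for $i\in H$, $l>i$, and put $t_{il}=d_l/d_i\le1$. Let $\Omega_{il}=-\Omega_{li}=t_{il}x_{il}$, with all other entries zero, and set $Q=R^{-1/2}e^\Omega$. Then $Q^{\mathsf T}RQ=I$.

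The $(i,l)$ and $(l,i)$ entries of $D\Omega D^{-1}$ are $x_{il}$ and $-t_{il}^2x_{il}$. The power series of $R^{-1/2}$ and $e^\Omega$ give
$$X=D\Omega D^{-1}+O\big(\|R-I\|_D+\|x\|^2\big).$$
By (6), equations (8) become
$$(a_i+a_lt_{il}^\beta)\,x_{il}=-\Gamma_{il}(I)+t_{il}^{\beta-2}\Gamma_{li}(I)+\mathcal R_{il}(x),\tag{9}$$
where the terms containing $a_l$ and $\Gamma_{li}$ are omitted if $l\notin H$. The remainder is continuous and, by (7),
$$\|\mathcal R(x)\|\lesssim\|R-I\|_D+\rho^2+\|x\|^2.\tag{10}$$

The constant term in (9) has norm $O(\rho)$. Dividing by the coefficients on the left therefore defines a continuous self-map of a ball $\|x\|\le C\rho$. Brouwer's theorem supplies a solution. Fix the corresponding $Q$. It satisfies $\|X\|\lesssim\rho$ and $\|Q-I\|\lesssim\rho$.

*Step 4: a quadratic majorant.* Write $\tilde\psi=\psi_Q$ and
$$f_k(Pu)=\sum_j\tilde\sigma_{jk}u_j^k+\tilde\Delta_k(u),\qquad\tilde\sigma_{jk}=f_k(Pe_j)=\sigma_{jk}+O(\rho).$$
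Then $\tilde\Delta_k$ vanishes on the axes and is $O(\rho)$ on the unit ball. Also $\tilde\psi(e_j)=\psi_j+O(\rho d_j^\beta)$.

Define a matrix $\Lambda$ as follows:

- $\Lambda_{jj}=\tilde\psi(e_j)$ for relevant $j$, and $\Lambda_{jj}=\frac34\psi_E$ otherwise;
- $\Lambda_{il}=\frac12\partial_l\tilde\psi(e_i)$ for distinct $i,l\in H$;
- all other entries are zero.

It is symmetric by (8). For distinct $i,l\in H$ we have $4\Lambda_{il}^2=(d_id_l)^\beta\,\Gamma_{il}(Q)\Gamma_{li}(Q)$. Hence, by (7), its off-diagonal part $\Lambda'$ satisfies
$$|g^{\mathsf T}\Lambda'g|\lesssim\rho\sum_{l\in H}d_l^\beta g_l^2\qquad\text{for all }g.\tag{11}$$

For a unit vector $g$, put
$$M(g)=\sum_ld_l^\beta g_l^2(1-g_l^2).$$
Let $\omega(g)=\omega_j$ if $g_j^2>1/2$ for a relevant $j\notin H$, and let $\omega(g)=0$ otherwise. We claim that
$$\tilde\psi(g)\le g^{\mathsf T}\Lambda g-cM(g)+C\psi_E\,\omega(g)^2.\tag{12}$$

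Let $\psi^0$ be $\tilde\psi$ with the forms $\tilde\Delta_k$ deleted. Jensen's inequality and $1-|g_l|\ge(1-g_l^2)/2$ give
$$\psi^0(g)\le\sum_l|g_l|^3\tilde\psi(e_l)\le\sum_l\Lambda_{ll}g_l^2-cM(g)-c\sum_{l\text{ not relevant}}d_l^\beta g_l^2.\tag{13}$$
Since $\|Dg\|\ge1$ and $\beta_k\le\beta$, we also have
$$|\tilde\psi(g)-\psi^0(g)|\lesssim\rho\|Dg\|^\beta\le\rho\sum_ld_l^\beta g_l^2.\tag{14}$$
If no relevant $j$ has $g_j^2>1/2$, the terms subtracted in (13) total at least a constant times $\sum_ld_l^\beta g_l^2$. They absorb (11) and (14), and (12) follows.

Now suppose $g_j^2>1/2$ with $j$ relevant. By evenness we may take $g_j>0$. Put $g'=g-g_je_j$ and $\nu=\|Dg'\|$. Then
$$2M(g)\ge\sum_{l\ne j}(d_j^\beta+d_l^\beta)g_l^2 .$$
Jensen's inequality and $d_j^{\beta-2}d_l^2\le d_j^\beta+d_l^\beta$ show that
$$\nu^\beta+d_j^{\beta-2}\nu^2+d_j^{\beta-1}\nu\|g'\|^2\lesssim M(g),\tag{15}$$
the third term being at most $d_j^{\beta-2}\nu^2+d_j^\beta\|g'\|^4$. We next check that
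$$\tilde\psi(g)-\psi^0(g)=g_j\nabla\tilde\psi(e_j)\cdot g'+O(\rho M(g)).\tag{16}$$

Fix a small constant $c_1$. If $\nu\ge c_1d_j$, the left side and the linear term are both $O(\rho\nu^\beta)$, by (14) and (6). Otherwise put $v=Dg'/(g_jd_j)$. At $e_j+v$ the diagonal form equals $\tilde\sigma_{jk}+O(\|v\|^3)$, and $\tilde\Delta_k$ equals $\nabla\tilde\Delta_k(e_j)\cdot v+O(\rho\|v\|^2)$. Including $\tilde\Delta_k$ thus changes $h_k$ by
$$h_k'(\tilde\sigma_{jk})\nabla\tilde\Delta_k(e_j)\cdot v+O(\rho\|v\|^2).$$
Multiply by $w_k(g_jd_j)^{\beta_k}$ and sum over $k$. The remainder is $O(\rho d_j^{\beta-2}\nu^2)$. Replacing $g_j^{\beta_k-1}$ by $g_j$ in the linear terms costs $O(\rho d_j^{\beta-1}\nu\|g'\|^2)$. In both cases (15) gives (16).

If $j\in H$, then by (8) the linear term in (16) equals $g^{\mathsf T}\Lambda'g-g'^{\mathsf T}\Lambda'g'$. The last quantity is $O(\rho M(g))$ by (11), so (13) gives (12).

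If $j\notin H$, then $g^{\mathsf T}\Lambda'g=O(\rho M(g))$. The linear term is at most
$$C\omega_jd_j^{\beta-1}\nu\lesssim\omega_j\sqrt{\psi_EM(g)},$$
and the arithmetic–geometric mean inequality gives (12) again.

*Step 5: comparison of eigenvalues.* The feasible outputs are $y_i=\sum_j(Qg_i)_js_j$ with $g_1,\dots,g_E$ orthonormal. Let $L$ be the sum of the $E$ largest eigenvalues of $\Lambda$, and let $\mu$ be the smallest of these.

By (11), every eigenvalue of the block on $H$ is at least
$$(1-C\rho)\max\{\psi_E,\ \psi_{E+1}/(1-\gamma)\},$$
which exceeds every $\Lambda_{ll}$ with $l>E$. Moreover $\Lambda_{ll}\ge(1-C\rho)\psi_E$ for $l\le E$. The $E$ largest eigenvalues therefore consist of all those of the block and of $E-|H|$ relevant diagonal entries. It follows that $\mu\ge(1-C\rho)\psi_E$, and that some $E$ coordinate vectors attain the value $L$ in (2).

Let $\Pi=\sum_ig_ig_i^{\mathsf T}$. Splitting $\Lambda-\mu I$ into its positive and negative parts gives
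$$\operatorname{tr}(\Lambda\Pi)\le L-\sum_{l\notin H}(\mu-\Lambda_{ll})_+\Pi_{ll}.$$
A global maximum has value at least $L$. Summing (12) over its vectors yields
$$c\sum_iM(g_i)+\sum_{l\notin H}(\mu-\Lambda_{ll})_+\Pi_{ll}\le C\psi_E\sum_i\omega(g_i)^2\lesssim\rho^2\psi_E.\tag{17}$$
The last step uses (7), since a given coordinate has square above $1/2$ in at most one $g_i$.

As $M(g)\gtrsim\psi_E(1-\max_lg_l^2)$, there are signs and distinct $j(i)$ with $\sum_i\|g_i\mp e_{j(i)}\|^2\lesssim\rho^2$. Together with $\|Q-I\|\lesssim\rho$, this proves the error bound in (a). Each selected $j$ has $\Pi_{jj}\ge1/2$. By (17), either $j\in H$ or $\Lambda_{jj}\ge(1-C\rho)\psi_E$. In both cases $j$ is relevant and $\psi_j\ge(1-C\rho)\psi_E$, which completes (a).

Under the hypothesis of (b), $H=\{1,\dots,E\}$, and (a) puts every $j(i)$ in $H$. Then all $\omega(g_i)$ vanish, so (17) forces $M(g_i)=0$, that is, $g_i=\pm e_{j(i)}$. The maximum is thus given by the first $E$ columns of $Q$. ∎

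The hypothesis $\psi_E\ge\gamma$ does not restrict the tails. By (3), a source has index at least $\gamma$ whenever $m(s_j)$ exceeds a constant. For fixed i.i.d. sources with finite $r$-th moments, the ordering assumed in [1] implies the hypotheses of (b) for some $\gamma$ and, almost surely, for all large $T$.

## 4. APPROXIMATE ADDITIVITY OF THE SAMPLE CUMULANTS

Sample cumulants need not approach any population value. The next theorem shows that they are nevertheless almost additive, uniformly over all directions.

We use four standard inequalities for independent variables; see [12] for the first three and [13] for the last.

1. *Rosenthal.* For centered $Y_j$ and $p\ge2$, $\mathbb E|\sum Y_j|^p\le C_p[(\sum\mathbb EY_j^2)^{p/2}+\sum\mathbb E|Y_j|^p]$.
2. *Bennett.* If $0\le Y_j\le B$ and $\sum\operatorname{Var}Y_j\le V$, then $\Pr\{\sum(Y_j-\mathbb EY_j)\ge sB\}\le(eV/(sB^2))^s$.
3. *Convex concentration.* A convex $1$-Lipschitz function of variables in $[-B,B]$ exceeds its mean by $s$ with probability at most $e^{-s^2/(8B^2)}$.
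4. *Matrix sums.* For centered $n_1\times n_2$ matrices $Z_t$, put $\ell=\log(n_1+n_2)$ and $V=\max(\|\sum\mathbb EZ_tZ_t^{\mathsf T}\|_{\rm op},\|\sum\mathbb EZ_t^{\mathsf T}Z_t\|_{\rm op})$. Then
$$\mathbb E\Big\|\sum Z_t\Big\|_{\rm op}\lesssim\sqrt{V\ell}+\ell\,\big(\mathbb E\max_t\|Z_t\|_{\rm op}^2\big)^{1/2}.$$

The proof also borrows three familiar ideas: decoupling by a random partition [14], comparison of sampling with and without replacement [15], and separate treatment of the few large values of a projection [16].

**Theorem 2.** *Let $r\ge4$ be even and $\eta\le1$. Let $z_1,\dots,z_N$ be independent uniform permutations of fixed sequences with $\langle z_j\rangle=0$ and $\langle z_j^r\rangle\le1$. Put $y_u=\sum_ju_jz_j$ and*
$$\Xi=\max_{2\le k\le r}\ \sup_{\|u\|\le1}\big|\langle y_u^k\rangle-\mathbb E\langle y_u^k\rangle\big|.$$
*Then $\mathbb E\,\Xi\le C_r\eta$. Moreover, when $\Xi\le1$,*
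$$\sup_{\|u\|\le1}\Big|\kappa_k(y_u)-\sum_ju_j^k\kappa_k(z_j)\Big|\le C_r\Xi,\qquad 2\le k\le r.$$

**Proof:** At a fixed time the $z_j(t)$ are independent and have the empirical laws of the sequences. So $\mathbb E\langle y_u^k\rangle$ is the $k$-th moment of a sum of independent variables, and it is $O(1)$ by Rosenthal's inequality. The cumulants of that sum are additive, and cumulants are polynomials in the moments. This proves the second assertion. It remains to bound $\mathbb E\,\Xi$.

*Step 1: decoupling.* The power $y_u^k$ is a sum of boundedly many expressions
$$\sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{l=1}^m(u_{j_l}z_{j_l})^{a_l},\qquad a_l\ge1,\quad\sum_la_l=k.$$
Assign each source independently and uniformly to one of the classes $J_1,\dots,J_m$. The expression is $m^m$ times the average over assignments of
$$\prod_lF_l,\qquad F_l=\sum_{j\in J_l}(u_jz_j)^{a_l}.$$
For $m=1$ its time average is deterministic. We may therefore fix $m\ge2$ disjoint classes and estimate the expected supremum of $|\langle\prod F_l\rangle-\mathbb E\langle\prod F_l\rangle|$.

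*Step 2: resampling.* Draw $I(1),\dots,I(T)$ independently and uniformly from $\{1,\dots,T\}$. For each value drawn, choose one of its occurrences $t$ uniformly and put $\pi(t)=I(t)$. Complete $\pi$ uniformly to a permutation.

The construction is invariant under relabeling times and values. Hence $\pi$ is uniform. Given $\pi$, the index $I(t)$ equals $\pi(t)$ with probability $1-(1-1/T)^T$ and is otherwise uniform on the remaining values. For every centered $f$ it follows that
$$\mathbb E[f(I(t))\mid\pi]=c_Tf(\pi(t)),\qquad c_T=1-(1-1/T)^{T-1}\ge\tfrac12 .$$
Apply this independently to the sources. By Jensen's inequality, in bounding a norm of an expression that is multilinear in centered functions of distinct sources, we may replace the permutations by i.i.d. samples. The expression is thereby multiplied by at most $2$ per factor.

*Step 3: terms containing spikes.* Put $\lambda=N^{1/(4r+8)}$, so that $\lambda^r\le N^{1/4}\le T^{1/8}$. Let
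$$v_j=z_j\mathbf 1\{|z_j|>b/\lambda\}.$$
This sequence has at most $\lambda^r$ nonzero entries, each bounded by $b$.

Let $n$ be one plus the largest number of the $v_j$ that are nonzero at a common time. Since $\Pr\{n>s\}\le T(N\lambda^r/T)^s\le T^{1-3s/8}$ for integers $s\ge1$, every fixed moment of $n$ is bounded. Define
$$\Theta_j=\sup_{\|u\|\le1}\Big\|v_j\sum_{l\ne j}u_lz_l\Big\|_2,\qquad\Theta=\max_j\Theta_j.$$
We claim that
$$(\mathbb E\,\Theta^r)^{1/r}\lesssim b\sqrt N.\tag{18}$$

Fix $z_j$ and resample the other sources, obtaining independent vectors $\xi(t)$. Put $e(t)=(\|\xi(t)\|^2-N)_+^{1/2}$. Let $Y$ be the maximum of $|\xi(t)\cdot\xi(t')|$ over distinct times in the support of $v_j$, or zero if there is no such pair. Rosenthal's inequality gives
$$\mathbb E\,e(t)^r\lesssim N^{r/4},\qquad\mathbb EY^r\lesssim\lambda^{2r}N^{r/2}.\tag{19}$$
Gershgorin's theorem, applied to the Gram matrix of the vectors $v_j(t)\xi(t)$, bounds the resampled $\Theta_j$ by
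$$b\sqrt N+\max_t|v_j(t)|e(t)+b\sqrt{\lambda^rY}\le2b\sqrt N+\max_t|v_j(t)|e(t)+\frac{b\lambda^rY}{\sqrt N}.$$
The last two terms have $r$-th moment $O(TN^{r/4})$. Step 2 then gives $\mathbb E(\Theta_j-4b\sqrt N)_+^r\lesssim TN^{r/4}$. Summing over $j$ proves (18), because $1+r/4\le r/2$.

Put $V_l=\sum_{j\in J_l}(u_jv_j)^{a_l}$. The difference $\prod F_l-\prod(F_l-V_l)$ is a signed sum of products which, after relabeling, have the form $V_1F_2'\cdots F_m'$ with $F_l'\in\{F_l,V_l\}$. Unless $F_l'=F_l$ and $a_l=1$,
$$|F_l'|^{1/a_l}\le\sqrt n\,\Big(\sum_{j\in J_l}u_j^2z_j^2\Big)^{1/2}.\tag{20}$$
In every case, therefore, $\big\|v_j|F_2'|^{1/a_2}\big\|_2\le\sqrt n\,\Theta$ for $j\in J_1$.

Consider the sequence
$$B=1+\max_j|u_jz_j|+\sum_{l\ge2}|F_l'|^{1/a_l}.$$
Jensen's inequality gives $\|(\sum u_j^2z_j^2)^{1/2}\|_r\le b$. Since $r$ is even, $\|F_l\|_r^r\le T(C+\Xi)$ when $a_l=1$. With (20), this yields $\|B\|_r\lesssim b\sqrt n\,(1+\Xi)^{1/r}$.

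Apply the Cauchy–Schwarz inequality first in $t$ and then in $j$, and use $2r-4\ge r$:
$$\sum_t|V_1F_2'\cdots F_m'|\le\sum_{j\in J_1}|u_j|\sum_t|v_j|\,|F_2'|^{1/a_2}B^{r-2}\le n\,\Theta\,\|B\|_{2r-4}^{r-2}\lesssim n^{r/2}\,\Theta\,b^{r-2}(1+\Xi)^{1-2/r}.$$
By Hölder's inequality and (18), these products and their expectations contribute at most
$$C\eta\,(1+\mathbb E\,\Xi)^{1-2/r}\tag{21}$$
to $\mathbb E\,\Xi$.

*Step 4: terms without spikes.* The time average of $F_l-V_l$ is deterministic and has modulus at most one. For $a_l=1$ this follows from $\sqrt N\max_j|\langle v_j\rangle|\le\sqrt N(\lambda/b)^{r-1}\le1$.

Center each factor and expand the product. Terms with no centered factor are deterministic, and terms with exactly one have time average zero. After relabeling and resampling, it suffices to prove
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_t\prod_{l=1}^m\sum_{j\in J_l}u_j^{a_l}W_j^l(t)\Big|\lesssim\sqrt N\,b^{r-1}=T\eta,\tag{22}$$
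for $m\ge2$ and $\sum a_l\le r$. Here the $W_j^l(t)$ are independent centered samples of $(z_j-v_j)^{a_l}$.

When $a_l=1$, split the factor further into a *light* part, from the values $|z_j|\le\lambda$, and a *medium* part, from $\lambda<|z_j|\le b/\lambda$. Center both parts. Medium coordinates have variance at most $\lambda^{-2}$. Expanding leaves two cases.

*Case A: some factor is medium or has $a_l\ge2$.* Call such a factor *special*, and let $q$ be the number of factors with $a_l=1$. Form the Kronecker product $Z_t$ of the following:

- $\operatorname{diag}W^l(t)$ for each factor with $a_l\ge2$;
- $\lceil q/2\rceil$ of the other vectors $W^l(t)$, written as columns;
- the remaining vectors, written as rows.

Since $\sum_j|u_j|^a\le1$ for $a\ge2$, the supremum in (22) is at most $\|\sum Z_t\|_{\rm op}$.

The matrix variance satisfies $V\le TN^{\lceil q/2\rceil}\prod_l\max_j\operatorname{Var}W_j^l$. Suppose that some $a=a_l$ exceeds $r/2$. Its variances are at most $(b/\lambda)^{2a-r}$, all others are at most one, and $q\le r-a$. Thus $V\le N^{r-a}b^{2a}/\lambda^2$, with $a\le r-1$. If no $a_l$ exceeds $r/2$, then all variances are at most one, and either a factor is medium or $q\le r-2$. Thus $V\le b^rN^{r/2}/\lambda^2$. Since $N\le b^2$, in both situations
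$$\sqrt V\le\sqrt N\,b^{r-1}/\lambda.\tag{23}$$

Next write $\|Z_t\|_{\rm op}=\prod_l\theta_l(t)^{a_l}$, where $\theta_l=\|W^l\|$ if $a_l=1$ and $\theta_l=\|W^l\|_\infty^{1/a_l}$ otherwise. We need two estimates.

(i) In every fixed $L^p$, $\max_t\theta_l(t)$ is $O(b)$, and it is $O(b/\lambda)$ for a special factor. For $a_l\ge2$ this follows from the truncation. For $a_l=1$, the squared coordinates are bounded by $4b^2/\lambda^2$ and have total variance $O(N)$. Their total mean is at most $b^2$, and at most $b^2/\lambda^2$ for a medium factor. Bennett's inequality bounds the probability of exceeding that mean by $4sb^2/\lambda^2$ by $(C/(sb))^s$. For $s\ge r$, a union bound over the $b^r$ times leaves $(C/s)^s$.

(ii) For $l\ne l'$, $\max_t\theta_l(t)\theta_{l'}(t)$ is $O(b\sqrt N)$ in $L^r$. Indeed, $\theta_l\lesssim\sqrt N+e_l$ with independent $e_l$ satisfying $\mathbb Ee_l^r\lesssim N^{r/4}$. For $a_l=1$ this follows as in (19). For $a_l\ge2$, take $e_l$ to be the largest modulus of the underlying samples, whose $r$-th moment is at most $N$. Then
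$$\theta_l\theta_{l'}\lesssim\sqrt N(\theta_l+\theta_{l'})+e_le_{l'},\qquad\mathbb E\max_t(e_le_{l'})^r\lesssim TN^{r/2},$$
and (i) completes the estimate.

If $\sum a_l\ge3$, group the product $\prod\theta_l^{a_l}$ into one special $\theta$, a pair from distinct classes, and at most $r-3$ further $\theta$'s. Hölder's inequality gives
$$\big(\mathbb E\max_t\|Z_t\|_{\rm op}^2\big)^{1/2}\lesssim\sqrt N\,b^{r-1}/\lambda .$$
If $\sum a_l=2$, the same bound follows from (ii) alone. With (23), the matrix inequality proves (22), since $\log(2N)\lesssim\lambda$.

*Case B: all factors are light.* The coordinates are now bounded by $2\lambda$. For $h$ given times and signs, $\|\sum\pm W^l(t)\|$ is a convex $\sqrt h$-Lipschitz function with mean at most $\sqrt{hN}$. There are at most $(2T)^h$ choices. By convex concentration, outside an event of probability $O(T^{-3})$, these norms are at most $\sqrt{hN}+C\lambda h\sqrt{\log T}$ for all $l$, all $h$ and all choices.

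Consequently, for every unit vector $u_l$, the $h$-th largest value of $|u_l\cdot W^l(t)|$ is at most
$$\sqrt{N/h}+C\lambda\sqrt{\log T}.$$
We have $|\prod_lu_l\cdot W^l|\le1+\sum_l|u_l\cdot W^l|^r$. Hence the product is the sum of a sequence of $\ell_1$ norm $O(N^{r/2})$ and a sequence bounded by $C\lambda^r(\log T)^{r/2}$.

Symmetrize (22) with random signs in $t$, and let the unit vectors $u_l$ vary independently. By multilinearity they may be restricted to $1/2$-nets, with at most $5^{Nm}$ combinations, at the cost of a factor $2^m$. The expected maximum over the signs is then at most a constant times
$$N^{r/2}+\sqrt{NT}\,\lambda^r(\log T)^{r/2}\lesssim\sqrt N\,b^{r-1},$$
because $\lambda^r\le T^{1/8}$ and $b^{r-1}\ge T^{3/4}$. On the exceptional event the sum is at most $T(2\lambda\sqrt N)^r\lesssim T^3$. This proves (22).

Finally, (21) and (22) give $\mathbb E\,\Xi\lesssim\eta(1+\mathbb E\,\Xi)^{1-2/r}$. The expectation is finite and $\eta\le1$. Hence $\mathbb E\,\Xi\lesssim1$, and then $\mathbb E\,\Xi\lesssim\eta$. ∎

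## 5. OPTIMALITY OF THE SAMPLE SIZE

A single sample of size $T^{1/r}$ changes the $r$-th cumulant of a source by a bounded amount. Yet it tilts the corresponding output by about $T^{-1/r}$ toward each other source. This effect accounts for the whole error in Theorem 1.

**Theorem 3.** *For each admissible index there are $c,C>0$ with the following property. Let $N\ge2$, $1\le E\le N$ and $T\ge C(EN)^{r/2}$. There are independent sources, i.i.d. in time and with laws depending on $T$, such that with probability at least $c$ the hypotheses of Theorem 1(b) hold with $\gamma=1/2$ and every global maximum of (2) satisfies*
$$\operatorname{Err}(y)\ge c\,EN/T^{2/r}.$$

**Proof:** Choose a symmetric, finitely supported law $\mathcal P$ with unit variance and no atom at zero. Take its $r$-th moment so large that $\kappa_r(\mathcal P)>1$ and $\psi(\mathcal P)>1+2\psi_\pm$, where $\psi_\pm$ is the index of a random sign. Each sample of the first $E$ sources is a spike of value $b$ with probability $1/T$, and is otherwise drawn from $\mathcal P$. The remaining sources are random signs. Below, $o(1)$ is uniform in $E,N,T$ as the constant in the condition on $T$ grows.

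Let $n_j$ count the spikes of source $j$, and recall that $N\le\sqrt T$. By binomial tails and Hoeffding's inequality, with probability $1-o(1)$ all $n_j\le\log T$, and the non-spike sample moments up to order $r$ are within $T^{-1/4}$ of their expectations. On this event, for $j\le E$,
$$\kappa_k(s_j)=\kappa_k(\mathcal P)+o(1)\quad(k<r),\qquad\kappa_r(s_j)=\kappa_r(\mathcal P)+n_j+o(1).$$
The other sources have index $\psi_\pm+o(1)$, so the hypotheses of Theorem 1(b) hold. The normalized non-spike values have modulus of order one, and the normalized spikes equal $(1+o(1))b$.

Put $\mathcal A=\{j\le E:n_j=1\}$ and $\mathcal B=\{j\le N:n_j=0\}$. Then $|\mathcal A||\mathcal B|\le EN$, while
$$\mathbb E|\mathcal A||\mathcal B|\ge E(N-1)/(4e)\ge EN/22 .$$
Thus $|\mathcal A||\mathcal B|\ge EN/44$ with probability at least $1/44$.

Condition on unordered values with all these properties, and sort the sources by index. Every element of $\mathcal A$ precedes every element of $\mathcal B$. Also $d_j\asymp1$ on $\mathcal A\cup\mathcal B$, and $d_1\lesssim\log T$. With conditional probability at least $3/4$, (5) holds. The proof of Theorem 1 then applies with $H=\{1,\dots,E\}$, and the maximum is given by the solution $x$ of (9).

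For $i\in(\mathcal A\cup\mathcal B)\cap H$, differentiating the moments gives
$$\partial_l\psi_I(e_i)=\langle p_i(s_i)s_l\rangle .$$
Here $p_i$ is a polynomial of degree $r-1$ with bounded coefficients, fixed by the conditioning. Its leading coefficient is $r\alpha_rw_r\kappa_r(s_i)^{\alpha_r-1}\gtrsim1$.

Let $(i,l)\in\mathcal A\times\mathcal B$. The spike of $s_i$ contributes a term of modulus at least $cb^{r-1}/T=c/b$ to $\partial_l\psi_I(e_i)$. By (1), the rest of that derivative has second moment $O(1/T)$, and so does $\partial_i\psi_I(e_l)$ when $l\in H$. With conditional probability at least $3/4$, the constant term of (9), restricted to $\mathcal A\times\mathcal B$, therefore has norm at least
$$c\sqrt{EN}/b-C\sqrt{EN/T}\gtrsim\sqrt E\,\eta .$$
By the first inequality in (4), with conditional probability at least $3/4$,
$$\|R-I\|_D\lesssim\sqrt E\,\eta\,(\log T)/b+\eta^2=o(1)\sqrt E\,\eta .$$

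The three events hold together with conditional probability at least $1/4$. Then (10) is $o(1)\sqrt E\eta$, so the restriction of $x$ to $\mathcal A\times\mathcal B$ has norm at least $c\sqrt E\eta$. On these pairs $|\Omega_{li}|\asymp|x_{il}|$. Moreover,
$$\|Q-I-\Omega\|\lesssim\|R-I\|_D+\rho^2=o(1)\sqrt E\,\eta.$$
Hence the first $E$ columns of $Q-I$ have norm at least $c\sqrt E\eta$. Since $R\succeq I/2$, the natural matching of outputs to sources has error at least $cE\eta^2$. Any other matching or choice of signs has error at least a positive constant, and $E\eta^2\le1$. ∎

Consider the least $T_0$ such that, for all $T\ge T_0$ and all sources, the probability that the hypotheses of Theorem 1 hold and some global maximum has error above $\tau$ is at most $\delta$. For $N\ge2$, sufficiently small $\tau$ and a sufficiently small fixed $\delta$, Theorems 1 and 3 show that $T_0$ is of exact order $(EN/\tau)^{r/2}$.

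## 6. CONCLUSIONS

For the admissible cumulant indices, the extraction theorem of [1] holds on a finite record, with sample decorrelation, no moment assumptions and no gap between the indices, provided that the $E$-th sample index is bounded away from zero. Once $T\ge C(EN)^{r/2}$ and $N\ge2$, the worst-case total squared error is of order $EN/T^{2/r}$. For the kurtosis, of order $(EN/\tau)^2$ samples are thus necessary and sufficient to guarantee a small total error $\tau$.

The results do not cover the other indices of [1], such as the entropy or an odd highest cumulant. They describe the global maxima and do not assert that a particular algorithm finds them. The lower bound concerns criterion (2) and the total error, so other estimators, or particular source laws, may allow faster rates.
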